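# First stage branching can need superpolynomially more nodes than complete enumeration in two-stage convex 0-1 mixed-integer stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we bound the number of nodes needed by algorithms that convexify each scenario separately and branch on continuous first stage variables, such as the algorithm GBDBAB of Li and Grossmann. We allow any cover of the first stage feasible set by convex regions. Consider problems with $s\ge2$ scenarios, $m$ binary variables per scenario, any number of first stage variables, and normalized Lipschitz costs for each binary assignment. For large $m$ and an absolute tolerance $2^{-m/3}\le\epsilon\le1/256$, we prove that the smallest cover certifying $\epsilon$-optimality has $\exp(\Theta(sm^2/\epsilon^2))$ regions in the worst case. Complete enumeration solves only $2^{sm}$ convex programs. For fixed $s$, we determine the order of the exponent for all $\epsilon\le1/256$. The number of regions becomes doubly exponential in $m$ when $\epsilon\le2^{-m/2}$. The lower bounds hold for every branching rule on linear instances with $O(s4^m)$ first stage variables. The matching upper bounds use overlapping regions, which are obtained from a game between the scenarios.

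**Keywords** Stochastic programming · Integer recourse · Branch and bound · Lower bounds · Approximate equilibria

## 1 Introduction

Two-stage stochastic programs with mixed-integer recourse are often solved by decomposition. A standard relaxation replaces the feasible set of each scenario by its convex hull. When the first stage has continuous variables, this relaxation can have a gap, which is then reduced by branching in the first stage space.

Several algorithms follow this pattern. Carøe and Schultz [5] compute the bound by Lagrangean duality. Sherali and Zhu [21] combine Benders decomposition with branching for linear problems. Li and Grossmann [14] extend their approach to convex nonlinear problems. Their algorithm, GBDBAB, builds the convex hulls by disjunctive programming. They prove finite $\epsilon$-convergence under an assumption on the upper bounding heuristic.

Less is known about the number of nodes that such algorithms need. Robertson et al. [20] analyze the convergence order of the relaxations. Zhang and Sun [24] give iteration bounds, exponential in the state dimension, for dual dynamic programming. Dey et al. [11] give an average-case bound for dual decomposition of binary packing problems. Dey et al. [10] prove exponential lower bounds for LP-based trees with general split disjunctions. On 0-1 problems, the smallest such tree never has more leaves than there are binary vectors. Cifuentes et al. [7] and Zhang and Jiang [23] close the gap with nonlinear multipliers instead of branching.

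In this paper, we ask how much GBDBAB could gain from the best possible first stage branching. We allow arbitrary convex regions, exact convex hulls, and advance knowledge of the optimal value. Let $N(s,m,\epsilon)$ be the worst-case number of regions needed for problems with $s\ge2$ scenarios, $m$ binary variables per scenario, and normalized Lipschitz costs (defined in section 4). The first stage dimension is unrestricted. Put

$$\psi(m,\epsilon)=\min\Big\{2^m,\ \frac{\ln^2(2+2^m\epsilon^2)}{\epsilon^2}\Big\},\qquad \psi(m,0)=2^m. \tag{1}$$

For $m\ge56$ and $0\le\epsilon\le1/256$, we prove that

$$c_1\,s\,\psi(m,\epsilon)\ \le\ \ln N(s,m,\epsilon)\ \le\ c_2\min\Big\{s^3\psi(m,\epsilon),\ \frac{sm^2}{\epsilon^2}\Big\}, \tag{2}$$

where $c_1,c_2>0$ are absolute constants. At a fixed positive tolerance and for large $m$, the number of regions is therefore the number $2^{sm}$ of binary assignments raised to the power $\Theta(m/\epsilon^2)$. We are not aware of an earlier superpolynomial separation between arbitrary convex first stage branching and complete enumeration.

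Our proofs are inspired by work on sparse strategies in games. Althöfer [1] and Lipton and Young [15] obtain sparse near-optimal strategies by sampling, and Babichenko et al. [2] treat games with many players. Klein and Young [13] prove lower bounds on the support size. Daskalakis and Papadimitriou [9] prove a quasi-polynomial lower bound for oblivious equilibrium search. Ben Daniel [3] determines, for fixed $\epsilon$, the leading term of the logarithm of the size of a list that contains a near-optimal strategy of every zero-sum game. These lower bounds concern one strategy that works against all replies. They do not apply directly here, because a convex region may use a different strategy against each reply.

## 2 Background

In this section, we collect the standard tools that are used later. Throughout, $[K]=\{1,\dots,K\}$, and the weights $\tau_\omega$, $\omega\in\Omega=[s]$, are positive and sum to one. The first tool is a form of convex duality.

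**Lemma 1** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $F_\omega:C\to(-\infty,\infty]$ be convex and lower semicontinuous, with $\sum_\omega\tau_\omega F_\omega\ge z$ on $C$. For every $\eta>0$ there are affine functions $\ell_\omega$ such that $\ell_\omega\le F_\omega$ and $\sum_\omega\tau_\omega\ell_\omega\ge z-\eta$ on $C$.*

*If all $F_\omega$ are finite and 1-Lipschitz in some norm, we may take $\eta=0$, with each $\ell_\omega$ 1-Lipschitz and equal to $F_\omega$ at a point of $C$.*

*Proof* Let $F^L_\omega(x)=\min_{x'\in C}\{F_\omega(x')+L\|x-x'\|\}$, or $F_\omega^L\equiv L$ if $F_\omega\equiv\infty$. These functions are convex and $L$-Lipschitz on $\mathbb R^n$, and they increase to $F_\omega$ on $C$ as $L\to\infty$. The compact sets $\{x\in C:\sum_\omega\tau_\omega F^L_\omega(x)\le z-\eta\}$ are nested and have empty intersection, so one of them is empty.

For this $L$, let $\bar x$ minimize $\sum_\omega\tau_\omega F^L_\omega$ over $C$. There are subgradients $\lambda_\omega\in\partial F^L_\omega(\bar x)$ with $\sum_\omega\tau_\omega\lambda_\omega^T(x-\bar x)\ge0$ on $C$. Take $\ell_\omega(x)=F^L_\omega(\bar x)+\lambda_\omega^T(x-\bar x)$. In the Lipschitz case, use $L=1$, for which $F^L_\omega=F_\omega$ on $C$. ∎

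We use the minimax theorem in the following form. If finitely many affine functions $a_j$ satisfy $\max_ja_j\ge\kappa$ on a nonempty compact convex set, then some convex combination of them is at least $\kappa$ on that set. We also use the existence of mixed Nash equilibria in finite games [18], and the following theorem of Spencer [22].

**Theorem 1** *There is an absolute constant $c_0\ge1$ such that, for all $a_1,\dots,a_T\in[-1,1]^D$, some signs $\chi_i\in\{-1,1\}$ satisfy $\|\sum_i\chi_ia_i\|_\infty\le c_0\sqrt{T\ln(2+D/T)}$.*

The next consequence appears in Reis and Rothvoss [19]. Its proof uses the halving idea of Lovász et al. [16].

**Lemma 2** *Let $V\subset[-1,1]^D$ be finite and let $T$ be a positive integer. Every point of $\operatorname{conv}(V)$ is within $\ell_\infty$ distance $4c_0\sqrt{\ln(2+D/T)/T}$ of an average of $T$ points of $V$, with repetitions allowed.*

*Proof* The point is approximated arbitrarily well by averages of $2^jT$ points with $j$ large. Given an average of $2T'$ points, pair the points, apply Theorem 1 to the half-differences, and keep one point of each pair according to its sign. The average moves by at most $c_0\sqrt{\ln(2+D/T')/T'}$. Sum these errors over $T'=T,2T,4T,\dots$ and use $\sum_{j\ge0}2^{-j/2}<4$. ∎

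## 3 Overview of basic ideas

Up to an arbitrarily small error, a region can be fathomed exactly when the scenario costs have affine underestimators on it whose expectation is nearly optimal. We therefore count the convex regions needed to support such underestimators.

For the lower bound in section 4, the first stage decision is a matrix. One scenario pays its min-max, and another receives its max-min. Proving optimality amounts to proving that the min-max is at least the max-min. On a fathomed region, an affine function lies approximately between the two. Where this function is nonnegative, every row has a fixed convex combination of entries that is not too negative. Where it is nonpositive, a symmetric statement holds for the columns. We construct a random matrix for which any fixed choice of combinations is very unlikely to work.

For the upper bounds in section 5, each joint binary assignment supplies one affine underestimator per scenario. At a given first stage point, we regard their values as the costs in a game between the scenarios. The points at which a given distribution is an approximate equilibrium form a convex region that can be fathomed. It remains to count sparse distributions.

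In section 6, we give much smaller instances that are hard when the tolerance is very small.

## 4 Lower bound for first stage branching

We consider the problem

$$(P)\qquad z^*=\min\Big\{c^Tx+\sum_{\omega\in\Omega}\tau_\omega d_\omega^Ty_\omega:\ (x,y_\omega)\in S_\omega\ \ \forall\omega\in\Omega\Big\}, \tag{3}$$

$$S_\omega=\{(x,y):\ x\in X,\ y\in Y,\ A_\omega x+g_\omega(y)\le b_\omega\}. \tag{4}$$

Here $X\subset\mathbb R^n$ is nonempty, compact and convex, and each $g_\omega$ is finite and convex. The set $Y$ is a bounded box in which $m$ coordinates are required to be binary. As in [14], we assume relatively complete recourse. Binary first stage variables are discussed in Remark 3.

Let $K=2^m$, and number the vectors of $\{0,1\}^m$ by $k\in[K]$. Let $f_{\omega k}(x)$ be the minimum of $c^Tx+d_\omega^Ty$ over all $y$ with $(x,y)\in S_\omega$ whose binary part is the $k$th vector. This function is convex and lower semicontinuous, and may take the value $+\infty$. The cost of scenario $\omega$ is $Q_\omega=\min_kf_{\omega k}$.

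We call $(P)$ *normalized* if, for some norm, $X$ lies in the unit ball and every $f_{\omega k}$ is 1-Lipschitz on $X$ with values in $[-1,1]$.

A *region* is a nonempty compact convex set $C\subseteq X$. Its bound is

$$v(C)=\min\Big\{c^Tx+\sum_\omega\tau_\omega d_\omega^Ty_\omega:\ (x,y_\omega)\in\operatorname{conv}(S_\omega^C)\ \ \forall\omega\in\Omega\Big\}, \tag{5}$$

where $S^C_\omega=\{(x,y)\in S_\omega:x\in C\}$. An *$\epsilon$-certificate* is a finite family of regions that covers $X$ and satisfies $v(C)\ge z^*-\epsilon$ for every member. We write $N(P,\epsilon)$ for the smallest size of an $\epsilon$-certificate. We write $N(s,m,\epsilon)$ for its supremum over normalized problems with the given $s$ and $m$.

The lower bound that GBDBAB computes on a box is at most $v(C)$, where $C$ is the intersection of the box with $X$. A node is fathomed only if its lower bound plus $\epsilon$ is at least the value of a feasible solution. Hence every terminating run has at least $N(P,\epsilon)$ leaves. This remains true for any rule that branches into closed convex first stage sets, for any primal heuristic, and with sequential convexification or inherited Benders cuts.

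**Lemma 3** *Let $C$ be a region.*

*(a) If affine functions $\phi_\omega$ satisfy $\phi_\omega\le Q_\omega$ and $\sum_\omega\tau_\omega\phi_\omega\ge z$ on $C$, then $v(C)\ge z$.*

*(b) Such functions exist for every $z<v(C)$.*

*Proof* For (a), the linear inequality $c^Tx+d_\omega^Ty\ge\phi_\omega(x)$ holds on $S^C_\omega$, and hence on its convex hull. Average these inequalities over $\omega$.

For (b), let $F_\omega(x)=\min\{c^Tx+d_\omega^Ty:(x,y)\in\operatorname{conv}(S^C_\omega)\}$. The hull is compact, so $F_\omega$ is convex and lower semicontinuous. On $C$ we have $F_\omega\le Q_\omega$ and $\sum_\omega\tau_\omega F_\omega\ge v(C)$. Apply Lemma 1. ∎

We now define the hard instance $(P_{s,m})$. First let $s$ be even, and take $\tau_\omega=1/s$ and $c=0$. The first stage decision consists of $s/2$ matrices $x^h\in[-1,1]^{K\times K}$. Scenarios $2h-1$ and $2h$ form a *pair*, and they see the matrices

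$$M^{2h-1}(x)=x^h,\qquad M^{2h}(x)=-(x^h)^T.$$

Let $H_i(y)$ be the Hamming distance from $y\in\{0,1\}^m$ to the $i$th binary vector. It is an affine function of $y$. The recourse problem of scenario $\omega$ is

$$\min\big\{\zeta:\ \zeta\ge M^\omega_{ij}(x)-2H_i(y)\ \ \forall i,j\in[K],\ \ -1\le\zeta\le1,\ \ y\in\{0,1\}^m\big\}. \tag{6}$$

When $y$ is the $i$th vector, the constraints for the other rows are redundant. Therefore

$$f_{\omega i}(x)=\max_jM^\omega_{ij}(x),\qquad Q_\omega(x)=\min_i\max_jM^\omega_{ij}(x), \tag{7}$$

and the problem is normalized in the $\ell_\infty$ norm. For each pair,

$$Q_{2h-1}(x)+Q_{2h}(x)=\min_i\max_jx^h_{ij}-\max_j\min_ix^h_{ij}\ge0. \tag{8}$$

Equality holds at $x=0$, so $z^*=0$.

For odd $s\ge3$, we take $(P_{s-1,m})$ and split one scenario into two identical copies with half its probability. This changes neither $z^*$ nor $v(C)$, because the two recourse vectors in (5) can be replaced by their average. Since $s-1\ge s/2$, it suffices to prove the lower bounds for even $s$.

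**An illustrative example**

Let $s=2$ and $m=1$. The matrix with rows $(-1,-1)$ and $(1,1)$ has $Q_1=-1$, and so does its negative. Their average is $x=0$. The transposes of these matrices have $Q_2=-1$ and also average to $0$. Thus $v(X)=-1$, although $z^*=0$.

To show that many regions are needed, we define a random matrix. Fix $\gamma$ such that

$$0<\gamma\le1/64,\qquad u:=K\gamma^2\ge e^{30}, \tag{9}$$

and put $\rho=u^{-1/3}$. Form independent sets $I,J\subseteq\{2,\dots,K\}$ by including each index independently with probability $\rho$. With independent uniform signs $\xi_{ij}$, let

$$M_{ij}=\begin{cases}\xi_{ij}& i\in I,\ j\in J,\\ -4\gamma& i\in I,\ j\notin J,\\ 4\gamma& i\notin I,\ j\in J,\\ 0& i\notin I,\ j\notin J.\end{cases} \tag{10}$$

The matrices $M$ and $-M^T$ have the same distribution. Since $1\notin I$, we always have $\min_i\max_jM_{ij}\le4\gamma$.

We need a reverse tail bound of a known type (see Montgomery-Smith [17]). We include a proof with explicit constants.

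**Lemma 4** *Let $0<\gamma\le1/32$. Let $a_j\ge0$ be finitely many weights, and let $\xi_j$ be independent uniform signs. If a set $H$ of at most $T$ indices has $\sum_{j\in H}a_j\ge1/4$, then*

$$\Pr\Big(\sum_ja_j\xi_j<-\gamma\Big)\ge\tfrac1{16}\exp(-1024\gamma^2T).$$

*Proof* Call the event $E$. If some $a_j>\gamma$, then with probability at least $1/4$ we have $\xi_j=-1$ and the remaining sum is nonpositive. So assume that all $a_j\le\gamma$.

Let $\theta=32\gamma$. Define another distribution $\Pr'$ by independently forcing each $\xi_j$, $j\in H$, to be $-1$ with probability $\theta$. All unforced signs remain uniform. The total forced weight has mean $w\ge8\gamma$ and variance at most $\gamma w$. By Chebyshev's inequality, it exceeds $w/2>\gamma$ with probability at least $1/2$. Given the forced set, the remaining sum is symmetric. Hence $\Pr'(E)\ge1/4$.

The density of $\Pr'$ with respect to $\Pr$ is $\prod_{j\in H}(1-\theta\xi_j)$, whose second moment is at most $(1+\theta^2)^T$. The Cauchy–Schwarz inequality gives $1/16\le\Pr(E)\,e^{\theta^2T}$. ∎

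The following proposition is the main step. It allows a different probability vector for each row.

**Proposition 1** *Assume (9) and let $\Gamma=10^{-5}\gamma^{-2}\ln^2u$. For all probability vectors $p_1,\dots,p_K\in\mathbb R^K$,*

$$\Pr\Big(\sum_jp_{ij}M_{ij}\ge-\gamma\ \ \forall i\in[K]\Big)\le e^{-\Gamma}. \tag{11}$$

*Proof* Let $T=\lfloor\ln u/(3072\gamma^2)\rfloor$. By (9),

$$\frac{\ln u}{6144\gamma^2}\le T<K,\qquad \exp(-1024\gamma^2T)\ge u^{-1/3}. \tag{12}$$

Write $p_i(J)=\sum_{j\in J}p_{ij}$. Call row $i\ge2$ *protected* if $p_i(J)\ge3/4$ and the $T$ largest entries of $p_i$ sum to less than $1/2$. The only randomness in this property is $J$.

We first show that a given row is rarely protected. Suppose that its $T$ largest entries sum to less than $1/2$, and call the other indices light. For light $j$, the number $w_j=2Tp_{ij}$ lies in $[0,1]$. Let $Z$ be the sum of $w_j$ over the light indices in $J$. If the row is protected, then $Z\ge T/2$. By convexity, $\rho^{-w_j}-1\le w_j(\rho^{-1}-1)$, so

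$$\mathbb E\,\rho^{-Z}\le\prod_{j\text{ light}}\big(1+\rho(\rho^{-w_j}-1)\big)\le\prod_{j\text{ light}}(1+w_j)\le e^{2T}.$$

By Markov's inequality, the row is protected with probability at most $(e^4\rho)^{T/2}$. A second application shows that more than half of the rows $2,\dots,K$ are protected with probability at most $2(e^4\rho)^{T/2}$.

Now fix $J$ and an unprotected row $i\ge2$. If $i\in I$, then

$$\sum_jp_{ij}M_{ij}=\sum_{j\in J}p_{ij}\xi_{ij}-4\gamma\,(1-p_i(J)).$$

If $p_i(J)<3/4$, this is less than $-\gamma$ with probability at least $1/2$. Otherwise, the $T$ largest entries of $p_i$ sum to at least $1/2$, and those among them with index in $J$ sum to at least $1/4$. Lemma 4 then applies. In both cases, row $i$ belongs to $I$ and violates its inequality with probability at least $\rho u^{-1/3}/16$.

Given $J$, the rows are independent. If at most half of the rows $2,\dots,K$ are protected, then at least $K/4$ are unprotected. The probability in (11) is therefore at most

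$$2(e^4\rho)^{T/2}+\exp\big(-Ku^{-2/3}/64\big). \tag{13}$$

Let $B=\gamma^{-2}\ln^2u\ge4096\cdot900$. Since $e^4\rho\le u^{-1/6}$, (12) bounds the first term by $2e^{-B/73728}$. Since $Ku^{-2/3}=\gamma^{-2}u^{1/3}\ge B/18$, the second term is at most $e^{-B/1152}$. Their sum is at most $3e^{-B/73728}\le e^{-10^{-5}B}$. ∎

Let $\mu$ be the distribution on $X$ under which the matrices $x^h$ are independent copies of $M$. The next lemma passes from one matrix to all scenarios. Its affine functions may depend on all first stage variables.

**Lemma 5** *Let $C$ be a region, let $\kappa\in\mathbb R$, and let $\phi_1,\dots,\phi_s$ be affine. With $Q_\omega$ as in (7), suppose that*

*(i) $x\in C$ and $\phi_\omega(x)\ge\kappa$ imply $Q_\omega(x)\ge-\gamma$;*

*(ii) every $x\in C$ in the support of $\mu$ has $\phi_\omega(x)\ge\kappa$ for at least $s/10$ scenarios.*

*Then $\mu(C)\le e^{-s\Gamma/40}$.*

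*Proof* Consider the sets $W\subseteq\Omega$ that have at least $s/20$ elements and contain at most one scenario of each pair. By (ii), the compact convex sets

$$C_W=\{x\in C:\ \phi_\omega(x)\ge\kappa\ \ \forall\omega\in W\}$$

cover the part of the support of $\mu$ that lies in $C$.

Suppose that $C_W$ is nonempty. By (i), $\max_jM^\omega_{ij}(x)\ge-\gamma$ on $C_W$ for all $\omega\in W$ and $i\in[K]$. The minimax theorem gives probability vectors $p^\omega_i$ with $\sum_jp^\omega_{ij}M^\omega_{ij}(x)\ge-\gamma$ throughout $C_W$. Under $\mu$, the matrices $M^\omega(x)$, $\omega\in W$, are independent copies of $M$. Proposition 1 yields $\mu(C_W)\le e^{-s\Gamma/20}$.

There are at most $2^s$ sets $W$, and $\Gamma\ge36>40\ln2$. Hence $\mu(C)\le2^se^{-s\Gamma/20}\le e^{-s\Gamma/40}$. ∎

**Theorem 2** *There is an absolute constant $c_1>0$ such that, for all $s\ge2$, $m\ge56$ and $0\le\epsilon\le1/256$,*

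$$N(P_{s,m},\epsilon)\ge\exp\big(c_1s\,\psi(m,\epsilon)\big).$$

*Proof* Take $\gamma=\max\{4\epsilon,\ e^{15}K^{-1/2}\}$. Condition (9) holds because $2^{56}>4096e^{30}$.

Let $C$ be a region with $v(C)\ge-\epsilon$. By Lemma 3, there are affine functions $\phi_\omega\le Q_\omega$ on $C$ whose average is at least $-\gamma/2$ on $C$. Condition (i) of Lemma 5 holds with $\kappa=-\gamma$.

Let $x\in C$ lie in the support of $\mu$, and let $\alpha$ be the fraction of scenarios with $\phi_\omega(x)\ge-\gamma$. Since $\phi_\omega(x)\le Q_\omega(x)\le4\gamma$,

$$-\gamma/2\le4\gamma\alpha-\gamma(1-\alpha).$$

Thus $\alpha\ge1/10$, which is condition (ii). Every $\epsilon$-certificate therefore has at least $e^{s\Gamma/40}$ regions.

If $\gamma=4\epsilon$, then $u=16K\epsilon^2\ge2+K\epsilon^2$, so $\Gamma\ge10^{-5}\psi(m,\epsilon)/16$. Otherwise $u=e^{30}$ and $\Gamma=0.009\,e^{-30}K\ge0.009\,e^{-30}\psi(m,\epsilon)$. ∎

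The model of Li and Grossmann also allows discontinuous recourse costs. In that case the bound is doubly exponential even at a constant tolerance.

**Corollary 1** *For all $s\ge2$ and $m\ge56$, there is a linear problem $(P)$ with $m+1$ binary variables per scenario, no continuous recourse variables, and scenario costs in $\{-1,1\}$, such that $N(P,1/2)\ge\exp(c_3s2^m)$. Here $c_3>0$ is an absolute constant.*

*Proof* Let $\gamma=e^{15}K^{-1/2}$ and replace (6) by

$$\min\big\{1-2w:\ M^\omega_{ij}(x)\le-\gamma+2H_i(y)+2(1-w)\ \ \forall i,j,\ \ (y,w)\in\{0,1\}^{m+1}\big\}.$$

The constant in the objective does not affect certificates, and $w=0$ is always feasible. With $Q_\omega$ as in (7), the new cost $\tilde Q_\omega$ is $-1$ where $Q_\omega\le-\gamma$, and $1$ elsewhere. By (8), the two costs in a pair have a nonnegative sum. The sum is zero when all entries of $x$ are $-1$, so $z^*=0$.

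If $v(C)\ge-1/2$, Lemma 3 gives affine functions $\phi_\omega\le\tilde Q_\omega\le1$ on $C$ with average at least $-0.6$. At each point of $C$, at least $s/9$ of them are at least $-0.8$. Moreover, $\phi_\omega(x)\ge-0.8$ forces $\tilde Q_\omega(x)=1$, and hence $Q_\omega(x)>-\gamma$. Apply Lemma 5 with $\kappa=-0.8$ and $\Gamma=0.009\,e^{-30}K$. ∎

*Remark 1* Theorem 2 also applies to the piecewise constant multipliers on Voronoi cells used by Zhang and Jiang [23]. More generally, let functions $\lambda_\omega$ be affine on each cell of a finite convex partition of $X$. Suppose that $\sum_\omega\tau_\omega\lambda_\omega=0$ and $\sum_\omega\tau_\omega\inf_X(Q_\omega+\lambda_\omega)\ge z^*-\epsilon$. On each cell, the functions $\inf_X(Q_\omega+\lambda_\omega)-\lambda_\omega$ satisfy the inequalities of Lemma 3(a) with $z=z^*-\epsilon$. Since the costs (7) are continuous, the closed cells form an $\epsilon$-certificate for $(P_{s,m})$.

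## 5 A game-based scheme to construct certificates

In this section, we prove the upper bounds in (2). Let $R=[K]^s$ be the set of joint binary assignments. For every $r\in R$, we have $\sum_\omega\tau_\omega f_{\omega r_\omega}\ge z^*$ on $X$. Lemma 1 gives affine functions $\ell_{\omega r}$ such that

$$\ell_{\omega r}\le f_{\omega r_\omega},\qquad\sum_\omega\tau_\omega\ell_{\omega r}\ge z^*-\eta\qquad\text{on }X. \tag{14}$$

Any $\eta>0$ is possible. For a normalized problem we take $\eta=0$, and then $-3\le\ell_{\omega r}\le1$ on $X$.

The first bound does not depend on the tolerance or on the data. Its proof adapts the staircase search used for saddle points of matrices (see Dallant et al. [8]).

**Proposition 2** *For every problem $(P)$ and every $\epsilon>0$, we have $N(P,\epsilon)\le(Ks^{sK})^s\le\exp(s^3K)$. For normalized problems this also holds at $\epsilon=0$.*

*Proof* Use (14) with $\eta\le\epsilon$. A *path* starts at $(1,\dots,1)\in R$, increases one coordinate by one at each step, and stops when a coordinate reaches $K+1$. If that coordinate is $\omega$, we call it an $\omega$-path. A path has at most $sK$ steps and is not a proper prefix of another path, so there are at most $s^{sK}$ paths. For an $\omega$-path $\pi$, let $\pi(k)\in R$ be the point from which coordinate $\omega$ is increased from $k$ to $k+1$.

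For each $\omega$, choose an $\omega$-path $\pi_\omega$ and an index $k_\omega\in[K]$. Put $\phi_\omega=\ell_{\omega,\pi_\omega(k_\omega)}$, and consider the set

$$\Big\{x\in X:\ \phi_\omega(x)\le\ell_{\omega,\pi_\omega(k)}(x)\ \ \forall\omega,k,\quad\sum_\omega\tau_\omega\phi_\omega(x)\ge z^*-\epsilon\Big\}. \tag{15}$$

There are at most $(Ks^{sK})^s$ such sets. On each of them, $\phi_\omega\le f_{\omega k}$ for all $k$. By Lemma 3(a), each nonempty one has bound at least $z^*-\epsilon$.

To see that these sets cover $X$, fix $x\in X$ and define

$$\theta_\omega=\max_{\omega\text{-paths }\pi}\ \min_{k\in[K]}\ \ell_{\omega,\pi(k)}(x). \tag{16}$$

Suppose that $\sum_\omega\tau_\omega\theta_\omega<z^*-\epsilon$. By (14), at every $r\in R$ some $\omega$ has $\ell_{\omega r}(x)>\theta_\omega$. Build a path by always increasing such a coordinate. The result is an $\omega$-path $\pi$, for some $\omega$, with $\ell_{\omega,\pi(k)}(x)>\theta_\omega$ for every $k$. This contradicts (16). Hence the paths and indices that attain (16) define a set (15) containing $x$. ∎

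From now on, $(P)$ is normalized and $0<\epsilon\le1$. For $x\in X$, consider the game in which player $\omega$ chooses $r_\omega\in[K]$ and pays $\ell_{\omega r}(x)$. Let $r[\omega,k]$ denote $r$ with coordinate $\omega$ replaced by $k$. For a distribution $\sigma$ on $R$, define the regrets

$$G^\sigma_{\omega k}(x)=\mathbb E_{r\sim\sigma}\big[\ell_{\omega r}(x)-\ell_{\omega,r[\omega,k]}(x)\big]. \tag{17}$$

They are affine in $x$, and the expression in brackets lies in $[-4,4]$. A Nash equilibrium of the game at $x$ is a product distribution for which all regrets at $x$ are nonpositive.

**Lemma 6** *Let $\sigma$ be a distribution on $R$, and let $\beta\in\mathbb R^s$ satisfy $\sum_\omega\tau_\omega\beta_\omega\le\epsilon$. If the set*

$$C(\sigma,\beta)=\{x\in X:\ G^\sigma_{\omega k}(x)\le\beta_\omega\ \ \forall\omega,k\} \tag{18}$$

*is nonempty, then it is a region with bound at least $z^*-\epsilon$.*

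*Proof* Let $\phi_\omega=\mathbb E_{r\sim\sigma}\ell_{\omega r}-\beta_\omega$. On $C(\sigma,\beta)$ we have $\phi_\omega\le\mathbb E_{r\sim\sigma}\ell_{\omega,r[\omega,k]}\le f_{\omega k}$ for every $k$. By (14), $\sum_\omega\tau_\omega\phi_\omega\ge z^*-\epsilon$. Apply Lemma 3(a). ∎

We now cover $X$ by few sets of the form (18). The first method is the sampling argument of [1; 2; 15].

**Proposition 3** *For normalized problems and $0<\epsilon\le1$, we have $\ln N(P,\epsilon)=O(sm^2/\epsilon^2)$.*

*Proof* Fix $x\in X$ and let $T=\lceil128\ln K/\epsilon^2\rceil$. Draw $T$ independent samples from a Nash equilibrium at $x$, and let $\sigma$ be their empirical distribution. Each $G^\sigma_{\omega k}(x)$ is an average of $T$ independent variables in $[-4,4]$ with nonpositive mean. Hoeffding's lemma [12] gives $\mathbb E\exp(\lambda G^\sigma_{\omega k}(x))\le\exp(8\lambda^2/T)$ for $\lambda>0$. Hence

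$$\mathbb E\max_kG^\sigma_{\omega k}(x)\le\min_{\lambda>0}\Big(\frac{\ln K}\lambda+\frac{8\lambda}T\Big)=\sqrt{\frac{32\ln K}T}\le\frac\epsilon2.$$

Some sample therefore has $\sum_\omega\tau_\omega\max_kG^\sigma_{\omega k}(x)\le\epsilon/2$. Round each maximum up to a multiple $\beta_\omega$ of $\epsilon/2$. Then $x\in C(\sigma,\beta)$ and $\sum_\omega\tau_\omega\beta_\omega\le\epsilon$.

As $x$ varies, there are at most $K^{sT}$ choices of $\sigma$ and $(16/\epsilon+2)^s$ choices of $\beta$. Lemma 6 completes the proof. ∎

Sampling loses logarithmic factors when $\epsilon$ is close to $K^{-1/2}$. Lemma 2 removes them, at the price of a worse dependence on $s$.

**Proposition 4** *For normalized problems and $0<\epsilon\le1$, we have $\ln N(P,\epsilon)=O(s^3\Lambda^2/\epsilon^2)$, where $\Lambda=\ln(2+K\epsilon^2)$.*

*Proof* Let $T=\lceil256c_0^2s^2\Lambda/\epsilon^2\rceil$, so that $sK/T\le K\epsilon^2$. Fix $x\in X$ and start from a Nash equilibrium at $x$. We change the mixed strategies one player at a time.

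With the other strategies fixed, the vector of all $sK$ regrets is a convex combination of $K$ vectors in $[-4,4]^{sK}$. The coefficients are the probabilities of the current player. By Lemma 2, we can replace them by probabilities that are multiples of $1/T$, while changing every regret by at most

$$16c_0\sqrt{\ln(2+sK/T)/T}\le\epsilon/s.$$

After $s$ steps we obtain a product distribution $\sigma$ with $x\in C(\sigma,(\epsilon,\dots,\epsilon))$. The number of possible strategies for each player is

$$\binom{K+T-1}{T}\le\big(e(1+K/T)\big)^T\le e^{T(1+\Lambda)}.$$

By Lemma 6, $\ln N(P,\epsilon)\le sT(1+\Lambda)$. The claim follows because $\Lambda\ge\ln2$. ∎

Combining the lower and upper bounds gives the main theorem.

**Theorem 3** *The bounds (2) hold for all $s\ge2$, $m\ge56$ and $0\le\epsilon\le1/256$. In this range:*

*(a) if $\epsilon\ge2^{-m/3}$, then $\ln N(s,m,\epsilon)=\Theta(sm^2/\epsilon^2)$, with absolute constants;*

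*(b) for fixed $s$, $\ln N(s,m,\epsilon)=\Theta(\psi(m,\epsilon))$, which is $\Theta(2^m)$ when $\epsilon\le2^{-m/2}$.*

*Proof* The lower bound in (2) is Theorem 2, and the upper bound follows from Propositions 2–4. For (a), we have $2^{m/3}\le K\epsilon^2\le2^m$. The minimum in (1) is then attained by its second term, which is $\Theta(m^2/\epsilon^2)$. For (b), if $K\epsilon^2\le1$, then $K(\ln2)^2\le\psi(m,\epsilon)\le K$. ∎

*Remark 2* The upper bounds are existence results. Their regions may overlap, and constructing (14) already involves all joint assignments. For fixed $s$, a doubly exponential bound also holds for binary trees that branch on hyperplanes. In the setting of Proposition 2, sort the values $\ell_{\omega r}(x)$, $r\in R$, by comparisons, separately for each $\omega$. This gives a tree with at most $((K^s)!)^s$ leaves. The orders determine paths and indices that attain (16), so each leaf lies in a set (15).

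*Remark 3* If there are also $n_0$ binary first stage variables, the upper bounds can be applied to each of their assignments, at the cost of a factor $2^{n_0}$. The lower bounds need no such variables.

## 6 Instances of polynomial size

The size of $(P_{s,m})$ is exponential in $m$, and the constants in Theorem 2 are poor. In this section, we give smaller instances with explicit bounds, which require a very small tolerance. The use of a bilinear surface is inspired by Chazelle's lower bound for convex partitions of polyhedra [6].

**Theorem 4** *Let $t\le2^m$ be a power of two and let $q=2^m/t$. There is a linear problem $(P)$ with two scenarios, $m$ binary variables per scenario, $t^2+2t$ first stage variables, and $O(t^2+tm)$ variables and constraints in total, such that*

$$N(P,\epsilon)\ge\frac{(q+1)^t}{6}\qquad\text{for }\ 0\le\epsilon\le\epsilon_0:=\frac1{2^{m+4}t^2(q+1)^{t+1}}.$$

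*Proof* The first stage variables are $\alpha,\beta\in[0,1]^t$ and $x\in[0,1]^{t\times t}$. Both scenarios have probability $1/2$. Let $U=\{1/(q+1),\dots,q/(q+1)\}$. The binary variables select $(i,a)\in[t]\times U$ in scenario 1 and $(j,b)\in[t]\times U$ in scenario 2. The costs are

$$f_{1,(i,a)}=|\alpha_i-a|+\max_j(x_{ij}-a\beta_j),\qquad f_{2,(j,b)}=|\beta_j-b|+\max_i(b\alpha_i-x_{ij}). \tag{19}$$

To model scenario 1, use $\log_2t$ bits for $i$ and write $a$ as an affine function of the other bits. Each product of a bit and a variable $\beta_j$ is represented exactly by one variable and four linear inequalities (see, e.g., [4]). With $H_i$ defined on the bits for $i$, minimize $\zeta_1+\zeta_2$ subject to $\zeta_1\in[0,1]$, $\zeta_2\in[-1,1]$ and

$$\zeta_1\ge\pm(\alpha_i-a)-2H_i,\qquad\zeta_2\ge x_{ij}-a\beta_j-2H_i\qquad\forall i,j.$$

Scenario 2 is modeled in the same way. This gives the stated size.

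For all $i,j,a,b$,

$$f_{1,(i,a)}+f_{2,(j,b)}\ge|\alpha_i-a|+b(\alpha_i-a)+|\beta_j-b|-a(\beta_j-b)\ge0.$$

Both costs vanish when all entries of $\alpha$, $\beta$ and $x$ equal $a$, $b$ and $ab$, respectively. Thus $z^*=0$.

Let $\nu$ be the distribution under which $\alpha$ and $\beta$ are independent and uniform, and $x=\alpha\beta^T$. Let $C$ be a region with $v(C)\ge-\epsilon_0$. Lemma 3 gives affine functions $\phi_\omega\le Q_\omega$ with average at least $-2\epsilon_0$ on $C$. Hence $C$ is the union of the two convex sets $C_\omega=C\cap\{\phi_\omega\ge-2\epsilon_0\}$. It suffices to prove that $\nu(C_\omega)\le3(q+1)^{-t}$.

Suppose that $C_1$ is nonempty. For each $(i,a)$, the minimax theorem gives $\lambda\in[-1,1]$ and a probability vector $p$ such that

$$\lambda(\alpha_i-a)+\sum_jp_j(x_{ij}-a\beta_j)\ge-2\epsilon_0\qquad\text{on }C_1.$$

When $x=\alpha\beta^T$, this becomes

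$$(\alpha_i-a)\,h_{ia}(\beta)\ge-2\epsilon_0,\qquad h_{ia}(\beta)=\lambda+p^T\beta. \tag{20}$$

Let $\delta=1/(2^{m+1}t(q+1)^t)$. Some $p_j$ is at least $1/t$, so $|h_{ia}(\beta)|\le\delta$ has probability at most $2t\delta$. The probability that this happens for any of the $2^m$ choices of $(i,a)$ is at most $(q+1)^{-t}$.

Fix any other $\beta$ and an index $i$. Call $a\in U$ *lower* if $h_{ia}(\beta)>\delta$, and *upper* otherwise. Also call $0$ lower and $1$ upper. By (20), $\alpha_i\ge a-2\epsilon_0/\delta$ for lower $a$, and $\alpha_i\le a+2\epsilon_0/\delta$ for upper $a$. In the grid $U\cup\{0,1\}$, some lower point is immediately followed by an upper point. Thus $\alpha_i$ lies in an interval, determined by $\beta$, of length at most

$$\frac1{q+1}+\frac{4\epsilon_0}\delta=\frac{1+1/(2t)}{q+1}.$$

The coordinates of $\alpha$ are independent, so $\nu(C_1)\le(1+\sqrt e)(q+1)^{-t}<3(q+1)^{-t}$.

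For $C_2$, the inequalities (20) take the form $(\beta_j-b)(\lambda-p^T\alpha)\ge-2\epsilon_0$. The same argument applies with $\alpha$ and $\beta$ exchanged. ∎

For example, $m=8$ and $t=16$ give a problem with 288 first stage variables and 16 binary variables in total. Enumeration solves it with 65,536 linear programs. A proof of exact optimality by first stage branching needs at least $17^{16}/6>8\times10^{18}$ leaves. When $t=m$ is a power of two, the instances have $O(m^2)$ variables and constraints, and exact optimality needs at least $2^{m^2-m\log_2m}/6$ regions.

## 7 Conclusion

In this paper, we have shown that no choice of convex first stage regions keeps scenario-wise convexification within a polynomial of complete enumeration, even for two scenarios and linear constraints. For normalized problems with unrestricted first stage dimension, large $m$, and $2^{-m/3}\le\epsilon\le1/256$, the worst-case number of regions is $\exp(\Theta(sm^2/\epsilon^2))$. For a fixed number of scenarios, it becomes $\exp(\Theta(2^m))$ when $\epsilon\le2^{-m/2}$. A better branching rule on the first stage variables therefore cannot remove this worst case for GBDBAB. Some further operation is needed, such as branching on second stage variables or convexifying scenarios jointly.

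Three questions remain open. We do not know whether the bound of Theorem 3(a) is attained by binary hyperplane trees as well as by overlapping covers. We do not know whether the lower bound at constant tolerance persists when the first stage dimension is polynomial in $s$ and $m$. Finally, for very small tolerances our bounds on the exponent differ by a factor of order $s^2$.
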